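\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}_\lambda}
\newcommand{\B}{\mathcal{B}_\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\ell_{\mathrm{sh}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Feature Frequencies Govern Generalization in Similarity Learning:\\
Optimal Deviation Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear similarity can be learned from high-dimensional sparse data by
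combining a few sparse rank-one matrices with the Frank-Wolfe algorithm. For
this method, Liu and Bellet state a generalization bound of order
$\sqrt{\log k/n}$, where $k$ is the number of matrices and $n$ the sample size.
We show that this bound does not hold as stated, and we determine the correct
one. Our bound charges each entry of the learned matrix according to the
frequencies of its two features, and it holds for all matrices and all
Lipschitz losses at once. When $d$ features have frequency $p$, the error on
risk differences is of order $p^{3/2}\sqrt{\log d/n}$. It is informative from
about $(\log d)/p$ points, whereas the usual reduction to independent triplets
needs order $1/p^2$. For every frequency profile whose two largest entries are
comparable and not too small, we prove a lower bound that matches up to a
constant factor, at every $k$ and every confidence level. We also find the
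minimax excess risk, and show that Frank-Wolfe attains it once the rarest
features are discarded.
\end{abstract}

\section{Introduction}

Documents, molecules and user histories are often described by a very large
number $d$ of features, few of which occur in any one example. A similarity
function for such data can be learned from triplets, each saying that a point
$x$ should be closer to $x'$ than to $x''$. The bilinear model $x^\top Mx'$ has
$d^2$ parameters, so it is natural to ask how many labeled points this takes.

\citet{LBS15} and \citet{LB18} take $M$ to be a convex combination of rank-one
bases of scale $\lambda$, each involving two features, and add the bases one at
a time with the Frank-Wolfe algorithm. The main theorem of \citet{LB18} states
that, over all combinations of $k$ bases, the expected risk exceeds the
empirical risk by $O(\lambda\sqrt{\log(ek)/n})$, whatever the dimension. We will
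see that this fails already for $k=1$. Established techniques give the rate
$\lambda\sqrt{\log d/n}$ \citep{CGY16}, in which $d$ can be replaced by the
average number $s$ of nonzero features \citep{MP12}. On sparse data all these
rates, including the one in $\log k$, can be far too large. If each feature
occurs with probability $p=s/d$, then the risks of any two feasible matrices
differ by $O(\lambda p^2)$, and an error bound of $\lambda/\sqrt n$ is of no use
until $n$ reaches $p^{-4}$.

In this paper, we show that generalization is controlled by the feature
frequencies $p_1\ge\dots\ge p_d$. Let $\eps_j$ be the accuracy with which $n$
points estimate $p_j$, simultaneously over $j$. This is
$\sqrt{p_j\log(ej)/n}$ unless feature $j$ is very rare. Our main result bounds
the generalization error of every matrix $M$, up to a term common to all
matrices, by a constant times
\[
\sum_{i,j}|M_{ij}|\,\bigl(p_i\eps_j+\eps_ip_j+\eps_i\eps_j\bigr).
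\]
In the example above this is $\lambda p^{3/2}\sqrt{\log d/n}$, so that about
$(\log d)/p$ points suffice. Any analysis through the Rademacher complexity of
independent triplets needs order $1/p^2$ points, however sharply that complexity
is estimated. The gain comes from using all triplets: two features need only be
observed separately for their interaction to be estimated.

We complement the upper bound with two lower bounds. The first shows that the
maximal deviation over the feasible domain has worst-case order exactly
$\lambda\eps(p_1+\eps)$, where $\eps=\max_j\eps_j$, and that limiting the number
of bases does not reduce it. The second applies to every learning rule with
values in the domain, and matches our excess risk bound for Frank-Wolfe.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form}
recalls the model. Section~\ref{sec:gen} presents the results, and
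Section~\ref{sec:conclu} lists some open questions. Apart from the short
counterexample, the proofs are in the appendices.

\section{Background and Related Work}
\label{sec:related}

We first discuss guarantees for learned similarities, and then the
probabilistic and algorithmic tools on which we build.

\subsection{Metric and Similarity Learning}

\paragraph{Generalization bounds.}
Guarantees have been derived from stability \citep{JWZ09} and from robustness
\citep{BH15}. \citet{VB15} and \citet{KM21} give bounds in which norms of the
parameters take the place of a dimension. The closest result to ours is that of
\citet{CGY16}, who obtain the rate $\sqrt{\log d/n}$ for pairwise losses under
an entrywise $\ell_1$ constraint. More recently, \citet{HL26} studied tuples
formed from a common labeled pool, with a focus on the class distribution.
These bounds are not expressed in terms of how often the features occur.

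\paragraph{Dependent triplets.}
The empirical risk is a $U$-statistic. Both \citet{CGY16} and \citet{LB18} use
the representation of \citet{H63} to compare it with an average over disjoint
tuples. This comparison is known to discard the variance reduction of the full
statistic, which \citet{CLV08} recover for ranking by bounding the degenerate
part of the $U$-process separately. We instead split the sample into three
groups and keep every triplet that has one point in each group. No bound on a
degenerate process is then needed.

\subsection{Empirical Processes with Many Features}

\citet{MP12} bound the Rademacher complexity of $\ell_1$-bounded linear
predictors with $\log\E\|x\|_2^2$ in place of $\log d$, and their data-dependent
bound is sensitive to the size of the coordinates. Applied to independent
triplets with features of frequency $p$, it leads to the rate
$\lambda p\sqrt{\log d/n}$ for large $n$. This is the strongest earlier bound
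for our problem that we know of. The local Glivenko-Cantelli problem of
\citet{CK23} concerns the largest error among empirical feature frequencies.
\citet{BV24} found its exact order for independent binary features, and our
radii $\eps_j$ are their rates, written with a confidence parameter.

We also need to control linear forms composed with \emph{all} Lipschitz
functions, which amounts to a max-sliced Wasserstein distance. Here we follow
\citet{B24}, who uses the majorizing measure theorem to separate the linear form
from the function. His bounds involve either a factor $\sqrt{\log n}$ or moments
of order above two, which are too large for rare features, so we prove the
variant that we need (Lemma~\ref{lem:links}).

\subsection{Frank-Wolfe Algorithms}

The algorithm of \citet{FW56} minimizes a smooth convex function over a
polytope by repeatedly moving toward a vertex, and has error $O(1/k)$ after $k$
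steps \citep{J13}. The variant of \citet{GM86} may also move away from a vertex
already in use. Our optimization analysis is the standard one
\citep{J13,LJ15}, with a curvature estimate adapted to sparse data.

\section{Problem Formulation}
\label{sec:form}

\paragraph{Feasible domain.}
We use the model of \citet{LB18}. For $d\ge2$ and $\lambda>0$, the set $\B$
consists of the bases
\[
P^{(ij)}=\lambda(e_i+e_j)(e_i+e_j)^\top,\qquad
N^{(ij)}=\lambda(e_i-e_j)(e_i-e_j)^\top,\qquad i\ne j.
\]
Let $\D$ be its convex hull, and $\D^{(k)}$ the set of convex combinations of at
most $k$ bases. Every $M\in\D$ satisfies $\sum_{i,j}|M_{ij}|\le4\lambda$.

\paragraph{Risks.}
The sample $S$ consists of $n\ge3$ independent points $z_a=(x_a,y_a)$ with law
$\mu$ on $[-1,1]^d\times\mathcal Y$, where $\mathcal Y$ is a finite label set.
Bounded features can always be rescaled to this range. The \emph{margin} of a
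triplet $(z,z',z'')$ is $x^\top M(x'-x'')$, and the triplet is
\emph{admissible} if $y=y'\ne y''$. For a $1$-Lipschitz loss $\ell:\R\to\R$, put
$L_M(z,z',z'')=\I[y=y'\ne y'']\,\ell(x^\top M(x'-x''))$ and
\[
\cL(M)=\E\,L_M(z,z',z''),\qquad
\cL_S(M)=\frac1{n(n-1)(n-2)}\sum_{a,b,c\text{ distinct}}L_M(z_a,z_b,z_c),
\]
where $z,z',z''$ are independent with law $\mu$. The main example is the
smoothed hinge loss $\sh(u)$, equal to $\frac12-u$ for $u\le0$, to
$\frac12(1-u)^2$ on $[0,1]$, and to $0$ for $u\ge1$. We write $M^*$ for a
minimizer of $\cL$ over $\D$.

\paragraph{Algorithm.}
Algorithm~3 of \citet{LB18} starts at a basis and maintains a convex
decomposition of its iterate $M^{(k)}$. The forward direction points toward the
basis minimizing $\ip{B,\nabla\cL_S(M^{(k)})}$. The away direction points away
from the basis of positive weight maximizing this quantity. The algorithm takes
the direction with the smaller directional derivative (forward in case of a
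tie), and performs an exact line search subject to the weights staying
nonnegative.

\section{Generalization Analysis}
\label{sec:gen}

We begin by showing that the number of bases cannot control the deviation. We
then give the bound that replaces it, and prove that this bound is optimal.

\subsection{The Number of Bases}

For features in $[0,1]$, Theorem~1 of \citet{LB18} asserts that with probability
$1-\delta$,
\begin{equation}
\label{eq:old}
\sup_{M\in\D^{(k)}}[\cL(M)-\cL_S(M)]\le
16\lambda\sqrt{\frac{2\log k}{\lfloor n/3\rfloor}}
+12\lambda\sqrt{\frac{2\log(2/\delta)}n}.
\end{equation}
The proof applies a maximal inequality for finite sets to $k$ bases. However,
the supremum also ranges over the choice of those bases, and this cannot be
ignored.

\begin{prop}[Counterexample]
\label{prop:counter}
Let $\ell=\sh$, $\lambda=1/2$ and $d\ge5\cdot2^n$, and let $\mu$ be uniform on
$\{0,1\}^d\times\{1,2\}$. With probability at least $0.98$, some
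$M\in\D^{(1)}$ satisfies $\cL(M)-\cL_S(M)\ge1/8$.
\end{prop}
\begin{proof}
With probability at least $1-2(1-2^{-n})^d\ge0.98$, some feature $i$ equals
$\I[y=1]$ on the whole sample and some feature $j$ equals $\I[y=2]$. Then
$N^{(ij)}$ gives margin $1$ to every admissible training triplet, so its
empirical risk is zero. A fresh triplet is admissible with probability $1/4$,
and its margin is centered and independent of its labels. Jensen's inequality
gives $\cL(M)\ge\sh(0)/4=1/8$ for every $M$.
\end{proof}

Since the right side of \eqref{eq:old} tends to zero with $n$, the bound fails
for every fixed $k$.

\subsection{Setup and Notations}

A \emph{profile} is a sequence $1\ge p_1\ge\dots\ge p_d>0$. We denote by
$\cP(p)$ the set of laws $\mu$ with $\E|x_j|\le p_j$ for all $j$. For instance,
$p_j$ may be the probability that feature $j$ is nonzero, after sorting the
features. The dependence among features and labels is arbitrary.

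Fix $\delta\in(0,1)$ and let $t_j=\log(ej/\delta)$. Feature $j$ is
\emph{frequent} if $np_j\ge t_j$, and \emph{rare} otherwise. Define
\begin{equation}
\label{eq:eps}
\eps_j=\begin{cases}
\sqrt{p_jt_j/n}&\text{if $j$ is frequent},\\[3pt]
\min\Bigl\{1,\dfrac{t_j}{n\log(et_j/(np_j))}\Bigr\}&\text{if $j$ is rare}.
\end{cases}
\end{equation}
Thus $\eps_j\le p_j$ for frequent features and $\eps_j\ge p_j$ for rare ones. We
also set
\[
\bar p_j=p_j+\eps_j,\qquad \eps=\max_j\eps_j,\qquad
\gamma=\max_j\min\bigl\{p_j,\sqrt{p_jt_j/n}\bigr\}\le\min\{p_1,\eps\}.
\]

We study the centered deviation
\[
\Delta_S(M)=[\cL(M)-\cL_S(M)]-[\cL(0)-\cL_S(0)].
\]
The second bracket is $\ell(0)$ times the error in the proportion of admissible
triplets. With probability $1-\delta$, its absolute value is at most
$|\ell(0)|\sqrt{\log(2/\delta)/(2\lfloor n/3\rfloor)}$ \citep{H63}, and adding
this to our bounds gives bounds on $|\cL(M)-\cL_S(M)|$. We keep it apart because
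it cancels whenever two matrices are compared.

Throughout, $C$ and $c$ are positive absolute constants that may change from
line to line. We write $\nu f$ for $\int f\,d\nu$ and $\|\cdot\|_{L_r}$ for the
$L_r$ norm of a random variable. Let $\Psi$ be the set of $1$-Lipschitz
functions $\psi:\R\to\R$ with $\psi(0)=0$. The letter $\chi$ ranges over the
label indicators $\I[y=y_0]$ and $\I[y\ne y_0]$, for $y_0\in\mathcal Y$. All
suprema below can be restricted to countable sets by continuity.

\subsection{Main Results}

Once two points of a triplet are fixed, the loss is a label indicator times a
Lipschitz function of a linear form in the third point. Both the form and the
function depend on $M$. Our first step is therefore a bound that is uniform over
both.

\begin{lemma}[One-sample deviations]
\label{lem:one}
Let $\hat\mu$ be the empirical measure of $m$ independent points from
$\mu\in\cP(p)$, where $n/5\le m\le n$, and let $r=2t_1$. The random variables
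\[
A=\max_j\frac{\hat\mu|x_j|}{\bar p_j},\qquad
H=\max_{j,\chi}\frac{\bar p_j}{\eps_j}\,|(\hat\mu-\mu)\chi|,\qquad
W=\sup_{\chi,\ \psi\in\Psi,\ w\ne0}
\frac{|(\hat\mu-\mu)[\chi(y)\psi(w^\top x)]|}{\sum_j\eps_j|w_j|}
\]
all have $L_r$ norm at most $C$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

We apply the lemma to each position of the triplet in turn. The coefficient
vector $w$ is then linear in the two other points. Since these are sparse,
averaging over them contributes a further frequency factor, and we arrive at our
main theorem.

\begin{theorem}[Entrywise maximal deviations]
\label{thm:main}
Let $\mu\in\cP(p)$. With probability at least $1-\delta$, for all
$M\in\R^{d\times d}$ and all $1$-Lipschitz losses simultaneously,
\begin{equation}
\label{eq:main}
|\Delta_S(M)|\le C\sum_{i,j}|M_{ij}|\,
\bigl(p_i\eps_j+\eps_ip_j+\eps_i\eps_j\bigr).
\end{equation}
In particular, on the same event and for all $\lambda>0$,
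\begin{equation}
\label{eq:uniform}
\sup_{M\in\D}|\Delta_S(M)|\le C\lambda\,\eps\,(p_1+\eps).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l||l|}
\hline
Profile & Range & Order of \eqref{eq:uniform}\\ \hline\hline
Arbitrary & all $n$ & at most $\lambda\sqrt{\log d/n}$\\ \hline
$\sum_jp_j^2\le s$, with $s\ge1$ & all $n$ &
  at most $\lambda\sqrt{\log(es)/n}$\\ \hline
$p_j=p$ & $np\ge t_d$ & $\lambda p^{3/2}\sqrt{\log d/n}$\\ \hline
$p_j=p$ & $np<t_d\le n$ &
  $\lambda\,t_d^2\big/\bigl(n\log(et_d/(np))\bigr)^2$\\ \hline
$p_j=p_1j^{-\alpha}$ & $np_1\ge1$ & $\lambda p_1^{3/2}/\sqrt n$\\ \hline
\end{tabular}
\caption{Maximal deviation over the whole domain $\D$, for fixed $\delta$ and
fixed $\alpha>0$. The calculations are at the end of Appendix~\ref{app:main}.}
\label{tab:rates}
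\end{table}

Neither the number of bases nor the number of classes enters the bound, and both
$\lambda$ and the loss may be chosen after seeing the data.
Table~\ref{tab:rates} evaluates \eqref{eq:uniform} on several profiles. The
first two rows recover the rates obtainable from \citet{CGY16} and \citet{MP12};
the second covers data with $s$ nonzero features on average. The third row gains
a factor $\sqrt p$ over the rate $\lambda p\sqrt{\log d/n}$ discussed in
Section~\ref{sec:related}. Under a power law, no logarithmic factor remains.

Inequality \eqref{eq:main} also provides the adaptivity to the learned matrix
that \eqref{eq:old} was meant to express. If $M\in\D$ involves only the $k$ most
frequent features, then $|\Delta_S(M)|\le C\lambda\sqrt{\log(ek/\delta)/n}$. If
instead $\sum_jp_j^2\le s$ with $s\ge1$, and $M\in\D$ involves only features
with $p_j\le q$, then
\begin{equation}
\label{eq:local}
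|\Delta_S(M)|\le C\lambda\Bigl(q^{3/2}\sqrt{\frac\tau n}+\frac{\tau^2}{n^2}\Bigr),
\qquad \tau=\log(e^3sn^2/\delta).
\end{equation}
This holds even if other features, such as stop words, occur in every example.

We now combine the theorem with the convergence of the algorithm.

\begin{cor}[Excess risk]
\label{cor:excess}
Let $\mu\in\cP(p)$, and let $\ell$ be convex and $1$-Lipschitz with a
$\beta$-Lipschitz derivative. With probability at least $1-\delta$, the
Frank-Wolfe iterates satisfy, for all $k\ge1$,
\[
\cL(M^{(k)})-\cL(M^*)\le
C\Bigl(\frac{\beta\lambda^2p_1^2}{k}+\lambda p_1\min\{p_1,\eps\}\Bigr).
\]
If the rare features are set to zero in the training sample, the same statement
holds with $\gamma$ in place of $\min\{p_1,\eps\}$.
\end{cor}
\begin{proof}See Appendix~\ref{app:excess}.\end{proof}

The statistical term does not grow with $k$. In the optimization term, $p_1^2$
replaces the average of $\|x(x'-x'')^\top\|_F^2$ used by \citet{LB18}, which can
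be of order $s^2$. Discarding the rare features requires knowledge of the
profile, but it is often unnecessary: with $\tau$ as in \eqref{eq:local}, we
have $\eps=\gamma$ as soon as $np_1\ge\tau^2$.

\subsection{Lower Bounds}

Each basis involves two features, and we state the lower bounds for profiles
with $p_1=p_2$. For a general profile they can be applied to
$(p_2,p_2,p_3,\dots,p_d)$. This loses only a constant factor when $p_1/p_2$ is
bounded, as it is for power laws.

\begin{theorem}[Optimality of the deviation bound]
\label{thm:lower}
There is an absolute constant $K$ with the following property. For every profile
with $p_1=p_2$ there is $\mu\in\cP(p)$, with binary features and two classes,
such that for all $n\ge K/p_1$, all $\delta\in(0,1)$, all $\lambda>0$ and every
loss, with probability at least $c\delta$,
\[
\max_{M\in\D^{(1)}}|\Delta_S(M)|\ge
c\,|\ell(-\lambda)-\ell(\lambda)|\;\eps\,(p_1+\eps).
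\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The smoothed hinge loss satisfies $\sh(-\lambda)-\sh(\lambda)\ge\lambda$. For
this loss, the worst-case deviation over $\D^{(k)}$ is therefore of order
$\lambda\eps(p_1+\eps)$ for every $k$. The order is sharp jointly in $n$, $d$,
$\lambda$, $\delta$ and the profile.

\begin{rem}[Independent triplets]
\label{rem:blocks}
Let $m=\lfloor n/3\rfloor$ and let $\sigma_a$ be independent uniform signs. The
analysis of \citet{LB18} passes through the quantity
\[
R_n=\E\sup_{M\in\D^{(k)}}\frac1m\sum_{a=1}^m\sigma_aL_M(z_a,z_{a+m},z_{a+2m}).
\]
For $\ell=\sh$ and the law of Theorem~\ref{thm:lower}, we show in
Appendix~\ref{app:lower} that $R_n\ge c\lambda\min\{p_1^2,p_1/\sqrt n\}$. Hence
no estimate of $R_n$ can yield Theorem~\ref{thm:main}.
\end{rem}

A large deviation does not by itself prevent learning. Our last result shows
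that no other algorithm improves on Corollary~\ref{cor:excess}.

\begin{theorem}[Minimax excess risk]
\label{thm:minimax}
Let $p_1=p_2$, $\lambda>0$ and $\ell(u)=\frac\lambda8\sh(8u/\lambda)$. For every
possibly randomized rule mapping $S$ to a matrix $\widehat M\in\D$, there is
$\mu\in\cP(p)$ with two classes such that, with probability at least
$\delta/22$,
\[
\cL(\widehat M)-\cL(M^*)\ge c\,\lambda\,p_1\gamma .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

This loss is the smoothed hinge with margin $\lambda/8$, and equals $\sh$ when
$\lambda=8$. It satisfies the assumptions of Corollary~\ref{cor:excess} with
$\beta=8/\lambda$. The minimax excess risk is thus of order $\lambda p_1\gamma$,
and Frank-Wolfe on the frequent features reaches it in
$\lceil p_1/\gamma\rceil$ iterations.

\section{Concluding Remarks}
\label{sec:conclu}

We have found the order of the maximal deviation and of the minimax excess risk
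for sparse bilinear similarity learning, as functions of the feature
frequencies. Dimension-free guarantees are possible because the data are sparse.
Limiting the number of bases saves time and memory, but does not change the
order of the worst-case uniform deviation.

Several questions remain. We have not tried to make the constants small. Our
lower bounds are worst-case over $\cP(p)$, so faster rates are possible under
noise or curvature conditions, and early stopping may help in those cases.
Theorem~\ref{thm:minimax} lets the margin of the loss scale with $\lambda$; we
have not determined the minimax dependence on $\lambda$ for a fixed margin.
Finally, Corollary~\ref{cor:excess} concerns the exact algorithm on all
triplets, and it would be useful to know how far they can be subsampled without
losing the rate.

\appendix

\section{Technical Lemmas}
\label{app:tech}

Let $\sigma$ be a vector of $m$ independent uniform signs and $g$ a standard
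Gaussian vector in $\R^m$. Distances are Euclidean. We use the following
classical results.

\begin{itemize}
\item[(F1)] \emph{Symmetrization} \citep[Lemma~6.3]{LT91}. For a class
$\mathcal F$ and $r\ge1$,
$\|\sup_{\mathcal F}|(\hat\mu-\mu)f|\|_{L_r}\le
\frac2m\|\sup_{\mathcal F}|\sum_a\sigma_af(z_a)|\|_{L_r}$.
\item[(F2)] \emph{L\'evy's inequality} \citep[Proposition~2.3]{LT91}.
Independent symmetric random vectors $V_l$ in a normed space satisfy
$\Pr(\max_l\|V_l\|>u)\le2\Pr(\|\sum_lV_l\|>u)$.
\item[(F3)] \emph{Convex concentration} \citep[Theorem~6.10]{BLM13}. Let
$0\in U\subset\R^m$, $Z=\sup_{u\in U}\ip{\sigma,u}$ and $R=\sup_U\|u\|_2$. Then
$\Pr(Z>\E Z+t)\le e^{-t^2/(8R^2)}$ for $t>0$. Hence
$\|Z\|_{L_r}\le\E Z+C\sqrt r\,R$ for $r\ge1$.
\item[(F4)] \emph{Generic chaining} \citep[Chapter~2]{T14}. If
$V_l\subset\R^m$ satisfy $V_0=\{0\}$ and $|V_l|\le2^{2^l}$, then
$\E\sup_{u\in U}\ip{\sigma,u}\le C\sup_{u\in U}\sum_{l\ge0}2^{l/2}\dist(u,V_l)$.
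\item[(F5)] \emph{Majorizing measure theorem} \citep[Theorem~2.4.1]{T14}. Every
bounded nonempty $T\subset\R^m$ has subsets $T_l$ with $|T_l|\le2^{2^l}$ and
$\sup_{v\in T}\sum_{l\ge0}2^{l/2}\dist(v,T_l)\le C\,\E\sup_{v\in T}\ip{g,v}$.
\item[(F6)] \emph{Binomial median} \citep{KB80}. A binomial variable $X$
satisfies $\Pr(X\ge\E X-1)\ge1/2$.
\end{itemize}

The next lemma collects three known estimates. Part (a) appears in \citet{A22}.

\begin{lemma}
\label{lem:basic}
\begin{itemize}
\item[(a)] If $X$ is a sum of independent $[0,1]$-valued variables and
$\E X\le\nu$, then $\|X\|_{L_q}\le q/\log(1+q/\nu)$ for $q\ge1$.
\item[(b)] If $r\ge1$ and $\|Y_j\|_{L_{r+2\log j}}\le1$ for $j=1,2,\dots$, then
$\|\max_j|Y_j|\|_{L_r}\le5$.
\item[(c)] If $P,Q$ are probability measures and $Q(E)\ge1/2$, then
$P(E)\ge\frac14e^{-2\KL(Q\|P)}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) With $\theta=\log(1+q/\nu)$, we have $X^q\le(q/(e\theta))^qe^{\theta X}$ and
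$\E e^{\theta X}\le\exp(\nu(e^\theta-1))=e^q$.

(b) Since $|Y_j|^r\le e^r+j^{-2}|Y_j|^{r+2\log j}$, we get
$\E\max_j|Y_j|^r\le e^r+2\le5^r$.

(c) By data processing, $\KL(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.
\end{proof}

For $v\in\R^m$, let $N_v(u)=\#\{a:|v_a|>u\}$ and
\[
\|v\|_{2,1}=\int_0^\infty\sqrt{N_v(u)}\,du=\sum_a(\sqrt a-\sqrt{a-1})\,v_a^*,
\]
where $v^*$ is the decreasing rearrangement of $(|v_a|)$. This is a norm because
the weights decrease, and $\|v\|_2\le\|v\|_{2,1}$ by Minkowski's inequality. By
Cauchy-Schwarz,
\begin{equation}
\label{eq:lorentz}
\|v\|_{2,1}\le\sqrt{\|v\|_1}\qquad\text{for }v\in[-1,1]^m.
\end{equation}

The following lemma adapts the chaining argument of \citet{B24}. We cover the
Lipschitz functions separately for each vector $v$.

\begin{lemma}
\label{lem:links}
For every bounded nonempty $T\subset\R^m$,
\[
\E\sup_{v\in T,\ \psi\in\Psi}\sum_a\sigma_a\psi(v_a)\le
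C\Bigl(\E\sup_{v\in T}\ip{g,v}+\sup_{v\in T}\|v\|_{2,1}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\Psi(v)=\{(\psi(v_a))_a:\psi\in\Psi\}$, and let $\rho_l(v)$ be the least
radius for which $8^{2^l}$ closed balls cover $\Psi(v)$. We first prove
\begin{equation}
\label{eq:entropy}
\sum_{l\ge0}2^{l/2}\rho_l(v)\le C\|v\|_{2,1}.
\end{equation}

Suppose that $v_1\ge\dots\ge v_m\ge0$, and embed $\R^m$ in $\ell_2(\mathbb N)$
by adding zeros. Writing $\mathbf 1_N$ for the indicator of $\{1,\dots,N\}$, we
have
\[
(\psi(v_a))_a=\int_0^\infty\psi'(u)\,\mathbf 1_{N_v(u)}\,du,\qquad|\psi'|\le1.
\]
The orthonormal Haar basis of $\ell_2(\mathbb N)$ has one vector for each dyadic
interval of length $2^b$, $b\ge1$, equal to $2^{-b/2}$ on its left half and to
$-2^{-b/2}$ on its right half. For each $b$, at most one of these vectors has a
nonzero inner product with $\mathbf 1_N$, and this inner product is at most
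$2^{-b/2}\min\{2^b,N\}$ in absolute value. The sum over $b$ is at most
$7\sqrt N$. The coefficient of any element of $\Psi(v)$ on a Haar vector $h$ is
bounded by $\int|\ip{h,\mathbf 1_{N_v(u)}}|\,du$, and these bounds sum to at
most $7\|v\|_{2,1}$.

For general $v$, sort the nonnegative and the negative coordinates separately
and apply this argument to each group. After a linear isometric embedding,
$\Psi(v)$ lies in a box $\prod_{i\ge1}[-c_i,c_i]\subset\ell_2$ with
$c_1\ge c_2\ge\cdots$ and $\sum_ic_i\le14\|v\|_{2,1}$.

Put $N=2^l$, and cut side $i$ of the box into $\lceil N/i\rceil$ equal parts for
each $i\le N$. This gives at most $\prod_{i\le N}(2N/i)\le(2e)^N\le8^N$ cells,
whose half-sides are at most $c_i\min\{1,i/N\}$. Project their centers onto
$\R^m$. Grouping the indices $2^b\le i<2^{b+1}$, we obtain
\[
\rho_l(v)\le\sum_{b\ge0}2^{b/2}c_{2^b}\min\{1,2^{b+1-l}\}.
\]
Since $\sum_l2^{l/2}\min\{1,2^{b+1-l}\}\le C2^{b/2}$ and
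$\sum_b2^bc_{2^b}\le2\sum_ic_i$, inequality \eqref{eq:entropy} follows.

Now take the sets $T_l$ of (F5). Let $V_0=V_1=\{0\}$, and let $V_{l+2}$ consist
of the centers of optimal covers of $\Psi(v')$ at level $l$, for all
$v'\in T_l$. Then $|V_{l+2}|\le2^{2^l}8^{2^l}=2^{2^{l+2}}$. The Hausdorff
distance between $\Psi(v)$ and $\Psi(v')$ is at most $\|v-v'\|_2$, so
$\rho_l(v')\le\rho_l(v)+\|v-v'\|_2$. Choosing $v'\in T_l$ closest to $v$, we see
that every $u\in\Psi(v)$ satisfies
\[
\dist(u,V_{l+2})\le\rho_l(v)+2\dist(v,T_l),\qquad\|u\|_2\le\|v\|_{2,1}.
\]
The lemma follows from (F4), (F5) and \eqref{eq:entropy}.
\end{proof}

\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}

\paragraph{Bound on $A$.}
Let $u=t_j/(np_j)$. Lemma~\ref{lem:basic}(a) with $\nu=np_j$ gives
\[
\bigl\|\,m\,\hat\mu|x_j|\,\bigr\|_{L_{2t_j}}\le\frac{2t_j}{\log(1+2u)}.
\]
If $u\le1$, then $\log(1+2u)\ge u$ and the norm is at most $2np_j$. If $u>1$,
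then $\log(1+2u)\ge\frac12\log(eu)$. The norm is also at most $n$, so it is at
most $4n\eps_j$. In both cases $\|\hat\mu|x_j|\|_{L_{2t_j}}\le20\bar p_j$. Since
$2t_j=r+2\log j$, Lemma~\ref{lem:basic}(b) gives $\|A\|_{L_r}\le100$.

\paragraph{Removing the labels.}
Let $\mathcal F$ be a bounded class of functions of $x$. Given the sample, the
vectors $(\sum_{a:y_a=y_0}\sigma_af(x_a))_{f\in\mathcal F}$, for
$y_0\in\mathcal Y$, are independent and symmetric. By (F2), the largest of their
supremum norms has at most twice the $L_r$ norm of the supremum norm of their
sum. Using $\I[y\ne y_0]=1-\I[y=y_0]$ and (F1), we get
\begin{equation}
\label{eq:labels}
\Bigl\|\sup_{\chi,f}|(\hat\mu-\mu)[\chi f]|\Bigr\|_{L_r}\le
\frac6m\Bigl\|\sup_f\Bigl|\sum_a\sigma_af(x_a)\Bigr|\Bigr\|_{L_r}.
\end{equation}

\paragraph{Bound on $H$.}
Take $\mathcal F=\{1\}$ in \eqref{eq:labels}. By Khintchine's inequality,
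$\max_\chi|(\hat\mu-\mu)\chi|$ has $L_r$ norm at most
$C\min\{1,\sqrt{t_1/n}\}$. The ratio $\bar p_j/\eps_j$ is at most $2$ for rare
$j$, and at most $2\sqrt{np_j/t_j}\le2\sqrt{n/t_1}$ for frequent $j$. Hence
$\|H\|_{L_r}\le C$.

\paragraph{Bound on $W$.}
Setting the rare coordinates of $w$ to zero changes $\psi(w^\top x)$ by at most
$\sum_{j\text{ rare}}|w_j||x_j|$. It therefore changes the numerator of $W$ by
at most
\[
\sum_{j\text{ rare}}|w_j|(A\bar p_j+p_j)\le(2A+1)\sum_j\eps_j|w_j|.
\]
Thus $W\le2A+1+W'$, where $W'$ is the same supremum over vectors supported on
the frequent features ($W'=0$ if there are none). The class $\Psi$ is invariant
under $\psi\mapsto\psi(\theta\,\cdot)/\theta$ for $\theta>0$, so in $W'$ we may
assume that $\sum_j\eps_j|w_j|=1$.

Let $X_j=(x_{aj})_{a\le m}$, and let $T$ be the convex hull of the vectors
$\pm X_j/\eps_j$ for frequent $j$. Since $\Psi=-\Psi$, inequality
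\eqref{eq:labels} gives
\[
\|W'\|_{L_r}\le\frac6m\|Z\|_{L_r},\qquad
Z=\sup_{v\in T,\ \psi\in\Psi}\sum_a\sigma_a\psi(v_a).
\]
Condition on the sample. For frequent $j$ we have $\|X_j\|_1\le2nAp_j$, so
\eqref{eq:lorentz} gives
\[
\|X_j/\eps_j\|_2\le\|X_j/\eps_j\|_{2,1}\le n\sqrt{2A/t_j}.
\]
By convexity, $\sup_T\|v\|_{2,1}\le n\sqrt{2A/t_1}$. Moreover, the Gaussian
variable $\ip{g,X_j}/\eps_j$ has $L_{2t_j}$ norm at most $2n\sqrt A$, so
$\E_g\sup_T\ip{g,v}\le10n\sqrt A$ by Lemma~\ref{lem:basic}(b). By
Lemma~\ref{lem:links} and (F3),
\[
(\E_\sigma Z^r)^{1/r}\le Cn\sqrt A+C\sqrt r\,n\sqrt{A/t_1}\le Cn\sqrt A.
\]
Integrating over the sample yields $\|W'\|_{L_r}\le C\|A\|_{L_r}^{1/2}\le C$.
\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\omega(M)$ for the sum in \eqref{eq:main}. Let
$\phi=\ell-\ell(0)\in\Psi$ and
\[
h(z,z',z'')=\I[y=y'\ne y'']\,\phi\bigl(x^\top M(x'-x'')\bigr).
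\]

\paragraph{Reduction to three samples.}
Let $m=\lfloor n/3\rfloor\ge n/5$. For a permutation $\pi$ of the sample, let
$\hat\mu_1,\hat\mu_2,\hat\mu_3$ be the empirical measures of its first three
consecutive groups of $m$ points, and put
\[
V_\pi(M,\phi)=(\hat\mu_1\otimes\hat\mu_2\otimes\hat\mu_3-\mu\otimes\mu\otimes\mu)h.
\]
Averaging over $\pi$ gives the same weight to every ordered triple of distinct
indices. Hence $-\Delta_S(M)=\frac1{n!}\sum_\pi V_\pi(M,\phi)$. With $r=2t_1$,
the triangle inequality gives
\begin{equation}
\label{eq:perm}
\Bigl\|\sup_{M\ne0,\,\ell}\frac{|\Delta_S(M)|}{\omega(M)}\Bigr\|_{L_r}\le
\Bigl\|\sup_{M\ne0,\,\phi}\frac{|V_{\mathrm{id}}(M,\phi)|}{\omega(M)}\Bigr\|_{L_r}.
\end{equation}
Let $(A_l,H_l,W_l)$ be the variables of Lemma~\ref{lem:one} for $\hat\mu_l$.
These three triples are independent. Write $V_{\mathrm{id}}=I_1+I_2+I_3$, where
\[
I_1=[(\hat\mu_1-\mu)\otimes\hat\mu_2\otimes\hat\mu_3]h,\qquad
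I_2=[\mu\otimes(\hat\mu_2-\mu)\otimes\hat\mu_3]h,\qquad
I_3=[\mu\otimes\mu\otimes(\hat\mu_3-\mu)]h.
\]

\paragraph{First position.}
Fix $z',z''$ and put $w=M(x'-x'')$. Then
$h=\I[y'\ne y'']\,\I[y=y']\,\phi(w^\top x)$. Its integral against
$\hat\mu_1-\mu$ is at most $W_1\sum_{i,j}|M_{ij}|\eps_i(|x_j'|+|x_j''|)$ in
absolute value. Integrating over $z'$ and $z''$ gives
\[
|I_1|\le W_1(A_2+A_3)\sum_{i,j}|M_{ij}|\,\eps_i\bar p_j.
\]

\paragraph{Second position.}
Fix $z,z''$, and put $w=M^\top x$, $b=w^\top x''$ and
$\psi(u)=\phi(u-b)-\phi(-b)$. Then $\psi\in\Psi$ and
\[
h=\I[y\ne y'']\,\I[y'=y]\,\bigl(\psi(w^\top x')+\phi(-b)\bigr),\qquad
|\phi(-b)|\le\sum_{i,j}|M_{ij}||x_i||x_j''|.
\]
By definition, $|(\hat\mu_2-\mu)\chi|\le H_2\eps_j/\bar p_j$ for every $j$. So
the integral of $h$ against $\hat\mu_2-\mu$ is at most
\[
\sum_{i,j}|M_{ij}||x_i|\,\eps_j\Bigl(W_2+H_2\frac{|x_j''|}{\bar p_j}\Bigr)
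\]
in absolute value. Integrating over $z$ and $z''$ gives
$|I_2|\le(W_2+H_2A_3)\sum_{i,j}|M_{ij}|p_i\eps_j$.

\paragraph{Third position.}
Fix $z,z'$ and argue in the same way with $b=w^\top x'$,
$\psi(u)=\phi(b-u)-\phi(b)$ and the indicator $\I[y''\ne y]$. This gives
$|I_3|\le(W_3+H_3)\sum_{i,j}|M_{ij}|p_i\eps_j$.

\paragraph{Conclusion.}
For all $M$ and $\phi$, we have shown that
\[
|V_{\mathrm{id}}(M,\phi)|\le
\bigl[W_1(A_2+A_3)+W_2+H_2A_3+W_3+H_3\bigr]\,\omega(M).
\]
The factors in each product are independent, so the bracket has $L_r$ norm at
most $C$ by Lemma~\ref{lem:one}. By \eqref{eq:perm} and Markov's inequality,
\eqref{eq:main} holds with constant $eC$ outside an event of probability at most
$e^{-r}\le\delta/2$. Finally, $\omega(M)\le4\lambda\eps(2p_1+\eps)$ on $\D$,
which gives \eqref{eq:uniform}. \qed

\paragraph{Evaluation on specific profiles.}
We always have $\eps_j\le\min\{1,\sqrt{t_j/n}\}$. This gives the first row of
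Table~\ref{tab:rates} and the claim about the $k$ most frequent features. For a
constant profile $\eps=\eps_d$, which gives the third and fourth rows.

Next suppose that $j\le(R/p_j)^\nu$ for all $j$, where $nR\ge1$, so that
$t_j\le t_1+\nu\log(R/p_j)$. Put $\tau=t_1+\nu\log(enR)$. A frequent feature has
$p_j\ge1/n$ and hence $t_j\le\tau$. For a rare feature, let $u=t_j/(np_j)>1$.
Then $R/p_j\le unR$, so $t_j\le\tau\log(eu)$ and $\eps_j\le\tau/n$.

If $\sum_jp_j^2\le s$, we can take $R=\sqrt s$ and $\nu=2$, and $\tau$ is as in
\eqref{eq:local}. That inequality follows from
$\eps_j\le\sqrt{p_j\tau/n}+\tau/n$. The second row follows from
$p_jt_j\le t_1+\log s+1$ and $\min\{1,\tau/n\}\le C\sqrt{\log(es/\delta)/n}$.
Also $\eps\le\max\{\gamma,\tau/n\}$, and $\gamma\ge\sqrt{p_1/n}\ge\tau/n$ when
$np_1\ge\tau^2$, so that $\eps=\gamma$ in this case.

For the power law, take $R=p_1$ and $\nu=1/\alpha$. Then
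$p_jt_j\le p_1(t_1+\nu)$ and $\tau/n=O(\sqrt{p_1/n})$. Hence $\eps$ is of order
$\sqrt{p_1/n}\le p_1$, which gives the last row.

\section{Proof of Corollary~\ref{cor:excess}}
\label{app:excess}

\paragraph{Curvature.}
Let $\hat p=\max_j\frac1n\sum_a|x_{aj}|$. If $D$ is a difference of two elements
of $\D$, then $\sum_{i,j}|D_{ij}|\le8\lambda$, and Cauchy-Schwarz gives
\[
\bigl(x^\top D(x'-x'')\bigr)^2\le
16\lambda\sum_{i,j}|D_{ij}||x_i|(|x_j'|+|x_j''|).
\]
The average of $|x_i||x'_j|$ over pairs of distinct sample points is at most
$\frac n{n-1}\hat p^2\le\frac32\hat p^2$. With
$\Gamma=384\beta\lambda^2\hat p^2$, we therefore have, for all $M$ and all
$\eta\ge0$,
\[
\cL_S(M+\eta D)\le\cL_S(M)+\eta\ip{\nabla\cL_S(M),D}+\eta^2\Gamma/2.
\]

\paragraph{Optimization error.}
Let $G=\cL_S(M)-\min_{\D}\cL_S$ be the gap at the current iterate, and $G'$ the
next gap. By convexity, the chosen direction satisfies
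$\ip{\nabla\cL_S(M),D}\le-G$. Call an away step of maximal length a \emph{drop
step}. A forward step minimizes over $\eta\in[0,1]$. By convexity, an away step
that is not a drop step minimizes over all $\eta\ge0$. Every step other than a
drop step thus satisfies
\[
G'\le(1-\eta)G+\eta^2\Gamma/2\qquad\text{for all }\eta\in[0,1],
\]
while drop steps satisfy $G'\le G$. Taking $\eta=2/(l+2)$ when $l$ non-drop
steps have been made, induction gives $G\le2\Gamma/(l+2)$ after $l\ge1$ of them.
Each drop step removes a basis from the decomposition, and each forward step
adds at most one. So at most half of the first $k$ steps are drop steps, and the
gap of $M^{(k)}$ is at most $4\Gamma/k$.

\paragraph{Excess risk.}
By Lemma~\ref{lem:one} with $m=n$ and Markov's inequality,
$\hat p\le C(p_1+\eps)$ outside an event of probability at most $\delta/2$. The
proof of Theorem~\ref{thm:main} gives \eqref{eq:uniform} with the same failure
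probability. When both hold, every $M\in\D$ satisfies
\begin{equation}
\label{eq:excess}
\cL(M^{(k)})-\cL(M)\le\frac{4\Gamma}k+2\sup_{\D}|\Delta_S|
\le C\Bigl(\frac{\beta\lambda^2(p_1+\eps)^2}k+\lambda\eps(p_1+\eps)\Bigr).
\end{equation}
This proves the first claim if $\eps\le p_1$. Otherwise the claim follows from
\begin{equation}
\label{eq:trivial}
|\cL(M)-\cL(0)|\le2\sum_{i,j}|M_{ij}|p_ip_j\le8\lambda p_1^2,\qquad M\in\D.
\end{equation}

\paragraph{Discarding rare features.}
The frequent features form an initial segment $\{1,\dots,d'\}$. If it is empty,
then $\gamma=p_1$ and \eqref{eq:trivial} suffices. Otherwise, let $\tilde\cL$ be
the expected risk with the rare features set to zero. It depends only on the
leading $d'\times d'$ block of $M$, as does its empirical version. We have
$\eps_j\le\gamma\le p_1$ for $j\le d'$. Applying Theorem~\ref{thm:main} and
Lemma~\ref{lem:one} to the first $d'$ features, we obtain \eqref{eq:excess} for
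$\tilde\cL$ with $\gamma$ in place of $\eps$. Rare features have
$p_j\le\gamma$, so for all $M\in\D$,
\[
|\cL(M)-\tilde\cL(M)|\le2\sum_{\max\{i,j\}>d'}|M_{ij}|p_ip_j\le8\lambda p_1\gamma.
\]
Applying this to $M^{(k)}$ and to $M^*$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{The distribution.}
Let $q_j=p_j/2$. Each point has a hidden type, uniform on $\{1,2,3\}$. In type
$1$ the odd features are independent Bernoulli variables with means $q_j$, and
the even features vanish. In type $2$ the parities are exchanged. Both types
have label $1$. Points of type $3$ have $x=0$ and label $2$. This law belongs to
$\cP(p)$.

Let $i$ be odd and $j$ even. The bases $P^{(ij)}$ and $N^{(ij)}$ give the same
margin to an admissible triplet, unless one of its first two points has feature
$i$ and the other has feature $j$. In that case the third point has type $3$,
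and the two margins are $\lambda$ and $-\lambda$. Let $n_1,n_2,n_3$ be the type
counts, and let $\hat q_i,\hat q_j$ be the frequencies of the two features
within their types. With $\kappa=|\ell(-\lambda)-\ell(\lambda)|$, we get
\begin{equation}
\label{eq:difference}
|\Delta_S(P^{(ij)})-\Delta_S(N^{(ij)})|=
\frac{2\kappa}{27}\,|\vartheta\hat q_i\hat q_j-q_iq_j|,\qquad
\vartheta=\frac{27n_1n_2n_3}{n(n-1)(n-2)}.
\end{equation}

\paragraph{Choice of constants.}
The radius \eqref{eq:eps} is nondecreasing in $t_j$ for fixed $p_j$. Since
$p_1=p_2$, we have $\eps=\eps_J$ for some $J\ge2$. Put $h=\eps/12$. Note that
$n\eps\ge n\eps_2\ge\min\{np_1,\sqrt{np_1}\}\ge\sqrt K$. For $K$ large enough,
it follows that $n\ge100$, $h\ge96/n$ and $q_1\ge24/n$. Both cases of
\eqref{eq:eps} also give
\begin{equation}
\label{eq:bennett}
n\eps\log(1+\eps/p_J)\le t_J.
\end{equation}
In the frequent case this uses $\log(1+u)\le u$. In the rare case it uses
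$1+\eps/p_J\le et_J/(np_J)$.

\paragraph{The type counts.}
We have $\E\vartheta=1$, and $\vartheta\le1+4/n$ because
$n_1n_2n_3\le(n/3)^3$. By Markov's inequality for $1+4/n-\vartheta$, the event
$\vartheta\ge1-4/n$ has probability at least $1/2$. On this event
$n_1,n_2\ge n/8$, because the product of any two counts is at most $n^2/4$. From
now on we condition on types for which the event holds. The variables
$\hat q_j$ are then independent, and $\vartheta\hat q_j\ge\hat q_j-4/n$.

\paragraph{Inflated features.}
Call $j\le J$ \emph{inflated} if $\hat q_j\ge q_j+h-8/n$. If the mean of feature
$j$ within its type were $q_j+h$, this would have probability at least $1/2$ by
(F6). For $q\le1/2$ and $h\le1/12$, the inequalities $\log(1+u)\le u$ and
$\log(1+2h)\ge h$ give
\[
\KL\bigl(\mathrm{Ber}(q+h)\,\|\,\mathrm{Ber}(q)\bigr)\le
h\log(1+h/q)+\frac{h^2}{1-q}\le3h\log(1+h/q).
\]
Since $h/q_j\le\eps/p_J$, Lemma~\ref{lem:basic}(c) and \eqref{eq:bennett} show
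that each $j\le J$ is inflated with probability at least
$\frac14e^{-t_J/2}=\frac14\sqrt{\delta/(eJ)}$. There are at least $J/3$ indices
of each parity. So each parity contains an inflated feature with probability at
least $c\sqrt\delta$, independently of the other.

If $\eps>p_1$, take inflated features $i$ odd and $j$ even. Then
\[
\vartheta\hat q_i\hat q_j-q_iq_j\ge(q_i+h/2)(q_j+h/2)-q_iq_j\ge h^2/4.
\]
If $\eps\le p_1$, take $i=1$ and an inflated even feature $j$. By (F6), we have
$\hat q_1\ge q_1-8/n$ with probability at least $1/2$, independently of the even
features. Then
\[
\vartheta\hat q_1\hat q_j-q_1q_j\ge(q_1-12/n)(q_j+h/2)-q_1q_j
\ge q_1h/4-12q_1/n\ge q_1h/8.
\]
In both cases \eqref{eq:difference} is at least $c\kappa\eps(p_1+\eps)$ with
probability at least $c\delta$. One of the two bases has at least half this
deviation. \qed

\paragraph{Proof of Remark~\ref{rem:blocks}.}
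Restricting the supremum to $P^{(12)}$ and $N^{(12)}$ gives
$R_n\ge\frac\kappa{2m}\E|X|$. Here $X=\sum_a\sigma_a\zeta_a$, and the $\zeta_a$
are independent Bernoulli variables with mean $2q_1q_2/27=p_1^2/54$. With
$\nu=mp_1^2/54$, we have $\E X^2=\nu$ and $\E X^4\le\nu+3\nu^2$. H\"older's
inequality gives $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\nu/\sqrt{1+3\nu}$,
and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

Writing $M=(\lambda/8)M'$ multiplies all risks by $\lambda/8$, so we may assume
that $\lambda=8$ and $\ell=\sh$. Since $p_1=p_2$, the maximum defining $\gamma$
is attained at some $J\ge2$. Set
\[
a=p_1,\qquad b=p_1/32,\qquad\theta=\gamma/(2p_J)\le1/2,\qquad
h=\gamma/(8p_1)\le1/8.
\]

\paragraph{The distributions.}
We define a law $\mu_v$ for each $v=(j,\varsigma)$ with $2\le j\le J$ and
$\varsigma=\pm1$. Let $\xi\in\{-1,0,1\}^d$ have independent coordinates,
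vanishing outside $\{2,\dots,J\}$. Each of the coordinates $2,\dots,J$ is
nonzero with probability $p_J/p_1$. Given that it is nonzero, $\xi_i$ has mean
$-\varsigma\theta$ if $i=j$ and mean $0$ otherwise. Thus
$\E\xi/4=-\varsigma he_j$.

The label is uniform on $\{1,2\}$. In class $1$, $x=e_1/4$ with probability $a$,
and $x=0$ otherwise. In class $2$, $x=\pm(e_1+\xi/4)$ with probability $b$, the
sign being uniform and independent of $\xi$, and $x=0$ otherwise. Then
$\mu_v\in\cP(p)$.

Two of these laws differ only in the conditional sign probabilities of $\xi$.
These lie in $[1/4,3/4]$, and their squared differences sum to at most
$\theta^2$. Bounding Bernoulli divergences by $\chi^2$ divergences, the chain
rule gives
\begin{equation}
\label{eq:kl}
\KL(\mu_v^{\otimes n}\|\mu_{v'}^{\otimes n})\le
n\cdot\frac b2\cdot\frac{p_J}{p_1}\cdot\frac{16\theta^2}3
=\frac{n\gamma^2}{48p_J}\le\frac{t_J}2.
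\end{equation}

\paragraph{An affine minorant of the risk.}
Fix $v=(j,\varsigma)$ and let
$B_v=8(e_1+\varsigma e_j)(e_1+\varsigma e_j)^\top$. For each triplet, replace
$\sh$ by its tangent at $u_0=8x_1(x_1'-x_1'')$, where $x_1,x_1',x_1''$ are the
first coordinates. Taking expectations defines an affine function
$\underline\cL$ of $M$, and $\underline\cL\le\cL$ by convexity.

The projection $(e_1+\varsigma e_j)^\top x$ equals $x_1$ in class $1$. In class
$2$ it equals $x_1$ times a factor in $[3/4,5/4]$. It follows that, for an
admissible triplet, the margin under $B_v$ either equals $u_0$, or has the same
sign as $u_0$ with both at least $1$ in absolute value. The loss is affine on
$(-\infty,0]$ and on $[1,\infty)$, so $\underline\cL(B_v)=\cL(B_v)$.

Write an arbitrary basis as $8ww^\top$ with $w_1\in\{0,1\}$, and put
$\rho=w^\top(e_1+\E\xi/4)=w_1-\varsigma hw_j$. Each of the two admissible label
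patterns has probability $1/8$, which cancels the scale $8$. The only triplets
that contribute to the linear part of $\underline\cL(8ww^\top)$ are the
following, where $*$ denotes any value:
\[
\begin{array}{c|c|l}
(x_1,x_1',x_1'')&\sh'(u_0)&\text{contribution}\\ \hline
(1/4,\,1/4,\,0)&-1/2&-a^2(1-b)w_1^2/32\\
(1/4,\,*,\,1)&-1&-a^2bw_1^2/32+ab\,w_1\rho/8\\
(\pm1,\,\mp1,\,*)&-1&b^2\rho^2/2\\
(1,\,0,\,1/4)&-1&ab(1-b)\,w_1\rho/8
\end{array}
\]
Up to an additive constant, $\underline\cL(8ww^\top)$ therefore equals
\[
Q(w_1,\rho)=-\frac{a^2}{32}w_1^2+\frac{ab(2-b)}8w_1\rho+\frac{b^2}2\rho^2.
\]
The basis $B_v$ has $(w_1,\rho)=(1,1-h)$. Every other basis has either $w_1=1$
and $\rho\ge1$, or $w_1=0$. The function $Q(1,\cdot)$ has slope at least $ab/8$
on $[0,\infty)$, and $Q(1,1)<0\le Q(0,\rho)$ because $b=a/32$. So every basis
$B\ne B_v$ satisfies
\[
\underline\cL(B)-\underline\cL(B_v)\ge Q(1,1)-Q(1,1-h)\ge abh/8=p_1\gamma/2048.
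\]
Fix a measurable way of decomposing $\widehat M$ into bases, and let $\alpha_v$
be the weight of $B_v$. Under $\mu_v$,
\begin{equation}
\label{eq:gap}
\cL(\widehat M)-\cL(M^*)\ge\underline\cL(\widehat M)-\underline\cL(B_v)
\ge(1-\alpha_v)\,p_1\gamma/2048.
\end{equation}

\paragraph{Testing.}
We finish with an argument in the style of \citet{Bi05}. The $2J-2$ events
$E_v=\{\alpha_v>1/2\}$ are disjoint. Let $\Pr_v$ denote probability under
$\mu_v$, including the randomness of the rule, and suppose that
$\Pr_v(E_v^c)<\delta/22$ for all $v$. Fix $v'$. Some $v\ne v'$ satisfies
\[
\Pr\nolimits_{v'}(E_v)<\frac\delta{22(2J-3)}\le\frac\delta{11J}.
\]
On the other hand, Lemma~\ref{lem:basic}(c) and \eqref{eq:kl} give
$\Pr_{v'}(E_v)\ge\frac14e^{-t_J}=\delta/(4eJ)$. This is a contradiction because
$4e<11$. Hence, for some $v$, we have $\alpha_v\le1/2$ with
$\Pr_v$-probability at least $\delta/22$, and \eqref{eq:gap} proves the theorem.
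\qed

\end{document}
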